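# Optimal designs for a scale parameter in noisy Gaussian processes: replication under Sobolev regularity and crystallization for Hurst indices near 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with known covariance and unknown scale $\sigma$ can be measured $n$ times, at sites of our choice, in Gaussian white noise of known level. We describe the design measures that maximize the Fisher information at a given $\sigma^2$, although this criterion is not concave. Suppose that the index set is compact and connected, and that the reproducing kernel Hilbert space separates points and satisfies a Leibniz inequality. Once the information for $\log\sigma^2$ exceeds an absolute constant, every optimal design is finitely supported, and its number of sites is comparable to that information. For processes of Sobolev type $s$ in dimension $d$, including Matérn fields and fractional Brownian motion, the number of sites is of order $n^{d/(2s)}$. For fractional Brownian motion the sites are quasi-uniform. If the Hurst index lies in a neighbourhood of $1/2$, whose size we do not quantify, optimal designs are asymptotically lattices with equal weights, and we identify the maximal information to first order.

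## 1. Introduction

Let $(X_t)_{t\in\mathcal T}$ be a centered Gaussian process on a compact metric space, with known continuous covariance $K$. We choose sites $t_1,\dots,t_n$, not necessarily distinct, and measure
$$Z_i=\sigma X_{t_i}+\tau\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $\varepsilon_i$ are i.i.d. standard normal and independent of $X$, and $\tau>0$ is known. We ask which sites give the most information about $\sigma^2$.

Equidistant sampling is well understood. For fractional Brownian motion (fBM) with Hurst index $H$ and $t_i=i/n$, Sabel and Schmidt-Hieber [13] showed that the Fisher information is asymptotic to
$$c_H\,n^{1/(2H+1)}\sigma^{-(8H+2)/(2H+1)}\tau^{-2/(2H+1)},\tag{1.2}$$
with explicit $c_H$. See Gloter and Jacod [7] for $H=1/2$, Gloter and Hoffmann [6] for the rate, and Szymanski and Takabatake [15] for unknown $H$.

The analysis in [13] starts by writing the information as
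$$\frac1{2\sigma^4}\sum_j\phi(\lambda_j),\qquad \phi(\lambda)=\Big(\frac{\lambda}{1+\lambda}\Big)^2,\tag{1.3}$$
where the $\lambda_j$ are the signal-to-noise ratios of the principal components. The quadratic behaviour of $\phi$ at zero causes the phase transition found there. It also means that measurements spent on weak components are largely wasted. Since $\phi$ is convex on $[0,1/2]$, the criterion is not concave in the design, and the equivalence theory of Kiefer and Wolfowitz [9] cannot identify its maximizers.

There is much evidence that clusters and replicates help in covariance estimation. The best group size for independent random effects goes back to Hammersley [8]. Zhu and Stein [17] and Boukouvalas et al. [3] found clustered or replicated designs numerically. Bachoc [1] analysed perturbed grids, and Vestergaard [16] optimized the frame rate for tracking a diffusing particle. For a prediction criterion, Binois et al. [2] gave a condition under which the next run should be a replicate. For dependent $X$, these works do not establish the structure of the global maximizers.

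Our main result, Theorem 2, does this for a large class of processes. It shows that replication is forced, and that the number of distinct sites is within a constant factor of the information for $\log\sigma^2$. The constant depends only on a product inequality in the reproducing kernel Hilbert space. Neither stationarity nor a Markov property is used.

For fBM with $H$ close to $1/2$, Theorem 3 shows that the optimal sites also arrange themselves into a lattice, and it gives the best constant that any design can achieve in (1.2). The proof perturbs from $H=1/2$. In that case we use sum rules in the spirit of Killip and Simon [10]; see Eckhardt and Kostenko [4] for trace formulas for strings. Equally spaced masses also solve Krein's extremal problem for a single eigenvalue [11], and periodic optimizers occur in Lieb–Thirring inequalities [5].

Section 2 states the results and Section 3 gives examples. All proofs are in the Appendix.

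*Notation*: $\mathbb H$ is the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$, and $K_t=K(\cdot,t)$. For a family $\mathbf f=(f_j)$ in $\mathbb H$, put $\|\mathbf f\|^2=\sum_j\|f_j\|^2$, $\|\mathbf f\|_\infty^2=\sup_t\sum_jf_j(t)^2$ and $\mathbf f\otimes\mathbf g=(f_jg_l)_{j,l}$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants.

## 2. Main results

A *design* is a positive measure $\xi$ on $\mathcal T$ of mass $n$. The design $\sum_in_i\delta_{t_i}$ takes $n_i$ measurements at $t_i$. As usual in design theory, the $n_i$ need not be integers. Put
$$\mu=\sigma^2\tau^{-2}\xi,\qquad M=n\sigma^2/\tau^2,\qquad T_\mu=\int K_t\otimes K_t\,\mu(dt).$$
Thus $\langle h,T_\mu h\rangle=\int h^2d\mu$ for $h\in\mathbb H$. By (1.3), the information is
$$I(\xi)=\frac{\Phi(\mu)}{2\sigma^4},\qquad \Phi(\mu)=\operatorname{tr}\phi(T_\mu).$$
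We use this formula for all measures. It is weakly continuous, so the maximum $I_n^*=\Phi^*/(2\sigma^4)$ is attained and equals the supremum over finitely supported designs. Maximizers are called *optimal*. They depend on $\sigma$, a point addressed in Corollary 1.

### 2.1. The order of the maximal information

The conditional variance of $X_t$ given the data is $v_\mu(t)=\langle K_t,(1+T_\mu)^{-1}K_t\rangle$. Set
$$\bar v_\mu=\max_tv_\mu(t),\qquad v^*=\inf_{\mu(\mathcal T)=M}\bar v_\mu,\qquad N=Mv^*.$$
A *sequential design* has a fixed finite number of steps. At each step a site and a weight $n_i\ge0$ are chosen from the earlier data and an independent random seed, subject to $\sum_in_i\le n$.

**Theorem 1.** *For every continuous covariance and all $n,\sigma,\tau$,*
$$\frac{N-1}{8}\le\sigma^4I_n^*\le N.$$
*The Fisher information of any sequential design is at most $2N/\sigma^4$.*

The order of the best information is therefore determined by the minimax prediction error, and sequential sampling cannot improve it.

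### 2.2. Optimal designs replicate

**Assumption 1.** The space $\mathcal T$ is connected, and $\mathbb H$ separates its points and is closed under products. There is $\kappa\ge1$ such that, for all finite families,
$$\|\mathbf f\otimes\mathbf g\|\le\kappa\big(\|\mathbf f\|_\infty\|\mathbf g\|+\|\mathbf f\|\,\|\mathbf g\|_\infty\big).\tag{2.1}$$

**Theorem 2.** *Under Assumption 1 there is a constant $C$, depending only on $\kappa$, with the following property. If $\Phi^*\ge32$, every optimal design has the form $\sum_{i=1}^kn_i\delta_{t_i}$, with distinct sites and positive weights, where*
$$\Phi^*\le k\le C\Phi^*,\qquad \max_in_i\le Cn/k,\qquad \bar v_\mu\le Cv^*.$$

By the last bound, a design that is optimal for estimating $\sigma^2$ is also optimal for prediction up to a constant.

We say that $X$ is of *Sobolev type* $s>d/2$ if:

- $\mathcal T$ is the closure of a bounded connected Lipschitz domain in $\mathbb R^d$;
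- $\mathbb H$ is a subalgebra of $H^s(\mathcal T)$ with equivalent norm;
- $\mathbb H$ separates points and contains the smooth functions compactly supported in the interior.

**Corollary 1.** *Let $X$ be of Sobolev type $s$, fix $\sigma,\tau$, and let $n\to\infty$.*

(i) *Assumption 1 holds, $I_n^*\asymp n^{d/(2s)}$, and every optimal design has $k\asymp n^{d/(2s)}$ sites. Each ball of radius $Cn^{-1/(2s)}$ contained in $\mathcal T$ contains a site.*

(ii) *There are a randomized two-stage design with integer weights and an estimator, neither depending on $\sigma$, such that $(I_n^*)^{1/2}(\widehat\sigma^2-\sigma^2)\Rightarrow\mathcal N(0,1)$.*

### 2.3. Crystallization for fractional Brownian motion

Let $X$ be standard fBM on $[0,1]$. It is of Sobolev type $H+1/2$ (Section A.4). Put
$$a=2H+1,\qquad L=M^{1/a},\qquad \gamma_H=\Gamma(a)\sin(\pi H),$$
and
$$J_H(\Delta)=\frac1\pi\int_0^{\pi/\Delta}\phi\Big(\gamma_H\sum_{m\in\mathbb Z}|\omega+2\pi m/\Delta|^{-a}\Big)d\omega .$$
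This is the limit of $\Phi/L$ for a lattice with spacing $\Delta/L$ and equal weights.

**Theorem 3.** (i) *For each $H\in(0,1)$ there is $C$ such that, for $L\ge C$, the ordered sites of every optimal design satisfy, with $t_0=0$,*
$$\frac1{CL}\le t_i-t_{i-1}\le\frac CL\quad(1\le i\le k),\qquad 1-t_k\le\frac CL .$$
*Moreover, $\liminf_{L\to\infty}\Phi^*/L\ge\sup_\Delta J_H(\Delta)$.*

(ii) *There is $\epsilon_0>0$ such that, for $|H-1/2|<\epsilon_0$, the function $J_H$ has a maximizer $\Delta_H$ with the following properties. For fixed $\sigma,\tau$ and $n\to\infty$,*
$$I_n^*\sim\tfrac12J_H(\Delta_H)\,n^{1/(2H+1)}\sigma^{-(8H+2)/(2H+1)}\tau^{-2/(2H+1)}.$$
*From any sequence of optimal designs one can discard sites of total weight $o(n)$ so that the remaining $k'$ sites, relabelled, satisfy $k'\sim L/\Delta_H$ and*
$$\frac1{k'}\sum_{i=1}^{k'}\Big[\big(k'(t_i-t_{i-1})-1\big)^2+\big(k'n_i/n-1\big)^2\Big]\to0 .$$

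For $H\ne1/2$ the increments have polynomially decaying correlations, so all sites interact, and their number is free. Part (ii) shows that the lattice is still the global optimum. The proof gives no numerical value of $\epsilon_0$. Whether (ii) holds for all $H\in(0,1)$ is left open.

## 3. Examples

*Matérn fields*: A Matérn field with smoothness $\nu>0$ has $\mathbb H=H^{\nu+d/2}(\mathcal T)$. Every optimal design uses $\asymp n^{d/(2\nu+d)}$ sites. For the exponential covariance in the plane, this means order $n^{2/3}$ sites with an average of order $n^{1/3}$ replicates.

*Brownian motion*: Here $J_{1/2}(\Delta)=(\Delta^2+2)(\Delta^2+4)^{-3/2}$. It has a nondegenerate maximum at $\Delta=\sqrt2$, with value
$$c_*=\sqrt{2/27}.$$
The equidistant design corresponds to $J_{1/2}(0+)=1/4$.

*Very rough fBM*: As $H\to0$, we have $\gamma_H\sum_m|u+2\pi m|^{-a}\to1/2$ for $0<u\le\pi$. Hence $J_H(2)\to1/8$.

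For a matching upper bound, divide $[0,1]$ into $\lceil HL\rceil$ equal cells. The variance of $X_t$ minus its cell average is at most $(HL)^{-2H}/(2H+2)$. Compress $T_\mu$ to the orthogonal complement of these averages and use $\phi(\lambda)\le\lambda/4$. This gives $\Phi^*\le\lceil HL\rceil+LH^{-2H}/8$.

Lattices are therefore also optimal to first order in the iterated limit $n\to\infty$, $H\to0$. Since $c_H\sim H/2$ by [13, Corollary 1], their gain over (1.2) is asymptotic to $1/(8H)$.

*Large measurement error*: Let $X$ be fractional Gaussian noise on $\{1,\dots,n\}$ with $H>1/2$. Take noise level $\tau n^\beta$ with $0<\beta<H-1/2$. With one measurement per site, [13, Section 3] finds information of order $n^{1-4\beta}$ for $H<3/4$ and $n^{1-2\beta/(2H-1)}$ for $H>3/4$.

The spectral density is bounded below, and some site has $\mu$-weight at most $M/n$. Hence $v^*\asymp1$, and Theorem 1 gives $I_n^*\asymp n^{1-2\beta}$. Free replication improves the rate and removes the phase transition.

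## Appendix: Proofs

### A.1. Notation and proof of Theorem 1

Write $R=(1+T_\mu)^{-1}$, $B=B_\mu=1-R$ and $\|h\|_\mu^2=\|h\|^2+\int h^2d\mu$. For $0<q\le1$,
$$v_\mu(t)=\sup_h\frac{h(t)^2}{\|h\|_\mu^2},\qquad \Phi(\mu)=\operatorname{tr}B^2\le\operatorname{tr}B=\int v_\mu\,d\mu,\qquad \Phi(q\mu)\ge q^2\Phi(\mu).\tag{A.1}$$

If $\mu,\nu$ have mass at most $M$, then $\operatorname{tr}B_\mu\le\operatorname{tr}B_{\mu+\nu}\le2M\bar v_\nu$. Thus $\operatorname{tr}B_\mu\le2N$, which proves the upper bound for fixed designs.

For a sequential design, condition on the seed and normalize the observations $Y$ to unit noise variance. Put $\theta=\sigma^2$. The joint density at $y$ is the centered Gaussian density with covariance $\Sigma=1+\theta\Gamma(y)$. Here $\Gamma(y)$ is the weighted covariance matrix of the sites selected along $y$. It is bounded, so we may differentiate under the integral.

With $S=1-\Sigma^{-1}$, the log-likelihood $l$ satisfies
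$$2\theta\dot l=Y^tS\Sigma^{-1}Y-\operatorname{tr}S,\qquad -\theta^2\ddot l=Y^tS^2\Sigma^{-1}Y-\tfrac12\operatorname{tr}S^2 .$$
Since $S^2\le S$ and $\mathbb E\dot l=0$, we obtain $-\theta^2\mathbb E\ddot l\le\mathbb E\operatorname{tr}S\le2N$.

For the lower bound, assume $N>1$. Let $\nu$ maximize $\log\det(1+T_\nu)$ at mass $M$. The first-order condition gives $v_\nu=\bar v_\nu\ge v^*$ on its support. Draw $k=\lceil N\rceil$ independent sites from $\nu/M$ and give each weight $M/k$. Call this measure $\mu$, and let $\mu_i$ omit the $i$th draw.

Let $\Gamma=(M/k)(K(t_i,t_j))_{i,j}$. By the Schur complement formula, the $i$th diagonal entry of $\Gamma(1+\Gamma)^{-1}$ is $(1+1/x_i)^{-1}$, where $x_i=(M/k)v_{\mu_i}(t_i)$. The function $1/v_\mu(t)=\inf_{h(t)=1}\|h\|_\mu^2$ is concave and increasing in $\mu$. Hence $\mathbb E(1/x_i\mid t_i)\le k/N$. Jensen's inequality yields
$$\mathbb E\Phi(\mu)\ge k(1+k/N)^{-2}\ge\frac{N^2}{4k}\ge\frac{N-1}4.\qquad\square$$

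### A.2. Proof of Theorem 2

Constants in this section depend only on $\kappa$ and on their subscripts. By monotone convergence, (2.1) extends to countable families. We write $\bar v=\bar v_\mu$.

**Lemma A.1.** *For every $\epsilon>0$, every $\mu$ of mass $M$ and every $h\in\mathbb H$,*
$$\|h\|_\infty^2\le C_\epsilon\bar v\|h\|^2+\Big(\epsilon\bar v+\frac4M\Big)\int h^2d\mu .$$

*Proof.* Normalize so that $\max h=\|h\|_\infty=1$. If $h\ge1/2$ everywhere, the term $4/M$ suffices. Otherwise, by connectedness, $h$ takes every value in $[1/2,1]$.

Fix $m\ge8/\epsilon$ distinct points $y_j\in(1/2,1)$. By approximating bumps with disjoint supports, choose polynomials $P_j$ with $P_j(y_j)=1$ and $\sum_jP_j^2\le2$ on $[-1,1]$. The functions $h_j=2hP_j(h)$ satisfy $\|h_j\|_\infty\ge1$ and $\sum_jh_j^2\le8h^2$. By (2.1), $\|h_j\|^2\le C_\epsilon\|h\|^2$. Now average the inequalities $1\le\bar v\|h_j\|_\mu^2$. $\square$

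From now on $\mu$ is optimal. Let $(e_j)$ be an orthonormal eigenbasis of $T_\mu$, including its kernel, and put
$$r_j=\frac1{1+\lambda_j},\quad b_j=1-r_j,\quad f_j=\sqrt{r_j}\,e_j,\quad g_j=\sqrt{b_j}\,f_j,\quad \eta=\frac1M\sum_jr_jb_j^2 .$$
The $f_j$ form an orthonormal basis for $\|\cdot\|_\mu$. Moreover,
$$\|\mathbf g\|_\infty^2\le\|\mathbf f\|_\infty^2=\bar v,\qquad \|\mathbf g\|_\mu^2=\operatorname{tr}B\le M\bar v.\tag{A.2}$$

**Lemma A.2.** *On the support of $\mu$, we have $\sum_jr_jg_j(t)^2=\eta$, and in particular $v_\mu(t)\ge\eta$. If $\chi$ is a signed measure of total mass zero on finitely many support points, then*
$$\sum_{j,l}r_j^2\chi(g_jf_l)^2\le4[\chi]^2,\qquad\text{where }[\chi]^2=\sum_{j,l}\chi(g_jg_l)^2 .\tag{A.3}$$

*Proof.* Put $D=\int K_t\otimes K_t\,d\chi$. Expanding the resolvent gives
$$\Phi(\mu+u\chi)=\Phi(\mu)+2u\operatorname{tr}(R^2BD)+u^2\mathcal Q(\chi)+O(u^3),$$
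where
$$\mathcal Q(\chi)=\operatorname{tr}(R^2DR^2D)-2\operatorname{tr}(R^2BDRD)=\sum_{j,l}(r_jr_l-r_jb_j-r_lb_l)\chi(f_jf_l)^2 .$$
The direction $M\delta_t-\mu$ shows that $\sum_jr_jg_j(t)^2\le\eta$ for all $t$. This continuous function has $\mu$-integral $M\eta$, so equality holds on the support.

For (A.3), replace each atom of $\chi$ by the normalized restriction of $\mu$ to a small ball. Both signs of $u$ are then admissible, so $\mathcal Q\le0$. Shrinking the balls gives $\mathcal Q(\chi)\le0$. Finally,
$$r_jr_l-r_jb_j-r_lb_l-r_j^2b_j-r_l^2b_l=r_j^3r_l^3-(1-r_j^3)(1-r_l^3)+b_jb_l\ge-8b_jb_l .$$
Multiply by $\chi(f_jf_l)^2$ and sum. $\square$

**Lemma A.3.** *If $\Phi^*\ge32$, then $c\Phi^*\le M\eta\le M\bar v\le C\Phi^*$.*

*Proof.* By (A.1), $M\bar v\ge32$. Let $t$ maximize $v_\mu$ and put $h=RK_t$. Then $h(t)=\|h\|_\mu^2=\bar v$. Lemma A.1 with $\epsilon=1/4$ gives $\|h\|^2\ge c\bar v$.

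Adding an atom of weight $1/\bar v$ at $t$ replaces $B$ by $B+h\otimes h/(2\bar v)$. This increases $\Phi$ by at least $\|h\|^4/(4\bar v^2)\ge c$. Rescale the new measure to mass $M$. Optimality and (A.1) give
$$\Phi^*+c\le\big(1+1/(M\bar v)\big)^2\Phi^* .$$
Hence $M\bar v\le C\Phi^*$.

Next put $A=C_\epsilon/\epsilon$. Lemma A.1 implies $\langle K_t,(A+T_\mu)^{-1}K_t\rangle\le\epsilon\bar v+4/M$ for every $t$. Integrate with respect to $\mu$ and choose $\epsilon$ small. Then
$$\sum_j\frac{\lambda_j}{A+\lambda_j}\le\frac{\Phi^*}8+4\le\frac{\Phi^*}4 .$$
At most $\Phi^*/2$ eigenvalues exceed $A$. The others therefore contribute at least $\Phi^*/2$ to $\sum_jb_j^2$, and $M\eta\ge\Phi^*/(2+2A)$. The middle inequality follows from Lemma A.2. $\square$

*Proof of Theorem 2.* Take any $m$ distinct support points. Let $V$ be the $(m-1)$-dimensional space of signed measures of total mass zero on them. For $\chi\in V$ and $h\in\mathbb H$, Lemma A.2 gives
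$$\eta\,\chi(h)=\sum_jr_j\chi(g_j\cdot g_jh)=\sum_{j,l}r_j\chi(g_jf_l)\langle g_jh,f_l\rangle_\mu .$$
By Cauchy–Schwarz and (A.3),
$$|\chi(h)|\le2\eta^{-1}[\chi]\,\|h\mathbf g\|_\mu .\tag{A.4}$$

The algebra $\mathbb H$ separates the $m$ points. It has no common zero among them, since $\eta>0$. Hence it interpolates arbitrary values there, and (A.4) shows that $[\cdot]$ is a Euclidean norm on $V$.

Let $\chi_1,\dots,\chi_{m-1}$ be an orthonormal basis for this norm. By (A.4),
$$\sum_i\chi_i(h)^2=\sup_{[\chi]\le1}\chi(h)^2\le4\eta^{-2}\|h\mathbf g\|_\mu^2 .$$
Sum over $h=g_jg_l$ and apply (2.1) twice. With (A.2) and Lemma A.3,
$$m-1\le4\eta^{-2}\|\mathbf g\otimes\mathbf g\otimes\mathbf g\|_\mu^2\le36\kappa^4\eta^{-2}\|\mathbf g\|_\infty^4\|\mathbf g\|_\mu^2\le C\Phi^* .$$
The support is therefore finite, with $k\le C\Phi^*$. Also $\Phi^*\le\operatorname{rank}T_\mu\le k$.

By (A.1), $\mu(\{t_i\})\le1/v_\mu(t_i)\le1/\eta\le CM/k$. Finally, $M\bar v\le C\Phi^*\le2CMv^*$ by Theorem 1. $\square$

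We record one further consequence. For sites $t,u$, take $\chi=\delta_u-\delta_t$, and let $|\cdot|$ be the $\ell^2$ norm. We have
$$\chi(g_jf_l)=g_j(u)\chi(f_l)+\chi(g_j)f_l(t),\qquad [\chi]\le2\sqrt{\bar v}\,|\chi(\mathbf g)|,\qquad \sum_jr_j^2g_j(u)^2\ge\eta^2/\bar v .$$
Hence (A.3) gives $|\chi(\mathbf f)|\le5(\bar v/\eta)|\chi(\mathbf g)|$. For $b=K_u-K_t$, we have $|\chi(\mathbf f)|^2=\langle b,Rb\rangle$ and $|\chi(\mathbf g)|^2\le\langle b,Bb\rangle$. Therefore
$$\langle b,Rb\rangle\le(1-c)\|b\|^2 .\tag{A.5}$$

### A.3. Proof of Corollary 1

(i) Inequality (2.1) is a vector form of the classical Sobolev product estimate. We check that its constant does not depend on the sizes of the families.

Stein's extension operator [14, Chapter VI] is linear and bounded on $L^\infty$ and on all integer Sobolev spaces, and hence on $H^s$. Applying it to unit linear combinations of the components shows that it also bounds $\|\mathbf f\|_\infty$. We may therefore work on $\mathbb R^d$.

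Let $E_j(\mathbf f)$ be the $L^2$ distance to families with spectrum in $|\omega|\le2^j$. Then
$$\|\mathbf f\|_{H^s}^2\asymp\|\mathbf f\|_{L^2}^2+\sum_{j\ge0}4^{js}E_j(\mathbf f)^2 .$$
Let $P_j$ be dilates of a smooth low-pass filter, equal to one on $|\omega|\le2^j$ and zero beyond $2^{j+1}$. Approximating $\mathbf f\otimes\mathbf g$ by $P_j\mathbf f\otimes P_j\mathbf g$ gives
$$E_{j+2}(\mathbf f\otimes\mathbf g)\le C\big(\|\mathbf f\|_\infty E_j(\mathbf g)+E_j(\mathbf f)\|\mathbf g\|_\infty\big).$$
This proves (2.1).

The uniform design and the inequality $\|h\|_\infty\le C\|h\|_{H^s}^{d/2s}\|h\|_{L^2}^{1-d/2s}$ give $v^*\le CM^{d/(2s)-1}$. Conversely, a bump in a ball $O\subset\mathcal T$ of radius $r$ gives, for every $\mu$,
$$1\le\bar v_\mu\big(Cr^{d-2s}+\mu(O)\big).\tag{A.6}$$
For $r=M^{-1/(2s)}$, some such ball has mass at most $CMr^d$. Hence $N\asymp M^{d/(2s)}$. Theorems 1 and 2, together with (A.6), prove (i).

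(ii) Replace the weights of an optimal design by $\lceil(1-k/n)n_i\rceil$. This respects the budget, and by (A.1) it loses only a fraction $o(1)$ of the information.

For a finite design, diagonalization produces independent $Y_j\sim\mathcal N(0,1+\theta l_j)$, where $\theta=\sigma^2$. Following [13], set
$$\widehat\theta_\vartheta=\frac{\sum_jc_j(Y_j^2-1)}{\sum_jc_jl_j},\qquad c_j=\frac{l_j}{(1+\vartheta l_j)^2}.$$
For nonrandom $\vartheta$ this is unbiased. Its variance times the information at $\vartheta$ lies between $1$ and $(\theta/\vartheta)^2$.

First spend $\lfloor\sqrt n\rfloor$ measurements on a rounded optimal design for $\vartheta=1$. The resulting pilot estimator converges at a polynomial rate. Round its logarithm to a grid of mesh $1/\log n$, with an independent offset chosen uniformly from $n$ equally spaced values in one mesh interval. Let $\vartheta$ be the exponential of the result, or $1$ if the pilot is nonpositive. Spend the remaining budget on a rounded optimal design for $\vartheta$, and compute $\widehat\theta_\vartheta$ from these measurements. Where this is undefined, proceed arbitrarily.

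With probability tending to one, $\vartheta$ equals the value obtained by rounding $\theta$ itself. That value is independent of the data and tends to $\theta$. For it, the variance is $(1+o(1))/I_n^*$ by (A.1). The coefficients $c_j(1+\theta l_j)$ are bounded and their squares have divergent sum, so Lindeberg's theorem applies. $\square$

### A.4. Proof of Theorem 3(i)

For fBM, $\mathbb H$ consists of the restrictions of the real functions
$$h(t)=\frac1{2\pi}\int(e^{i\omega t}-1)F(\omega)\,d\omega,\qquad \mathcal E(h)=\frac1{2\pi\gamma_H}\int|\omega|^a|F|^2d\omega<\infty .$$
The squared norm is the smallest value of $\mathcal E$ among extensions. Split the integral at $|\omega|=1$. By Cauchy–Schwarz, the low part has two bounded derivatives, and the high part is an $H^{a/2}$ function minus a bounded constant. Conversely, $\mathcal E(h)\le C\|h\|_{H^{a/2}}^2$. Thus
$$\mathbb H=\{h\in H^{a/2}[0,1]:h(0)=0\}$$
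with equivalent norms. These constants and those of Section A.3 are locally uniform in $H$.

*From now on we stretch time by $L$ and multiply the weights of $\mu$ by $L^{-2H}$.* By self-similarity, $\Phi$ and $\kappa$ are unchanged. Designs now have mass $L$ on $[0,L]$. Since $\Phi^*\asymp L$, Lemma A.3 gives $\eta\asymp\bar v\asymp1$.

By (A.6), every subinterval of length $C$ has mass at least $c$. This gives the upper bounds on the gaps.

For a site $t$, the inequality $|h(t)-h(u)|\le|t-u|^H\|h\|$ and (A.1) give
$$\eta\le v_\mu(t)\le r^{2H}+1/\mu([t-r,t+r]).$$
Choose $r$ with $r^{2H}=\eta/2$. Then $\mu([t-r,t+r])\le2/\eta$. Also $t^{2H}\ge v_\mu(t)\ge\eta$, so $t>r$.

Suppose that $t+\delta$ is another site, and put $b=K_{t+\delta}-K_t$. Fourier transforms of test functions are dense in $L^2(|\omega|^ad\omega)$. For each $\epsilon>0$ there is therefore $h_0\in C_c^\infty(\mathbb R)$ with
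$$2\big(h_0(1)-h_0(0)\big)-\mathcal E(h_0)>1-\epsilon .$$
The same $h_0$ works for nearby $H$. For small $\delta$, the function $h=\delta^{2H}h_0((\cdot-t)/\delta)$ is supported in $[t-r,t+r]$. Hence
$$\langle b,Rb\rangle\ge2\langle b,h\rangle-\|h\|_\mu^2\ge\delta^{2H}\big(1-\epsilon-C_\epsilon\delta^{2H}\big).$$
Since $\|b\|^2=\delta^{2H}$, inequality (A.5) forces $\delta\ge c$. All these bounds are locally uniform in $H$. The lower bound on $\Phi^*/L$ follows from Lemma A.5 below. $\square$

### A.5. Proof of Theorem 3(ii)

We first show that at $H=1/2$ departures from the best lattice have a quadratic cost. We then show that a small change of $H$ alters this cost by only a small fraction, uniformly in the number of sites.

For a finite design with weights $w_i>0$ and gaps $d_i=t_i-t_{i-1}>0$, write
$$x=(d_1,w_1,\dots,d_k,w_k),\qquad \Lambda=\tfrac12\sum_mx_m,\qquad |x-\sqrt2|^2=\sum_m(x_m-\sqrt2)^2 .$$

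**Lemma A.4.** *Let $H=1/2$ and $d_1,w_k\ge\delta$. With constants depending only on $\delta$,*
$$c_*\Lambda-\Phi\ge c\sum_{\lambda_j\le1/4}\lambda_j-C .$$
*If all $x_m\in[\delta,1/\delta]$, then also $c_*\Lambda-\Phi\ge c|x-\sqrt2|^2-C$.*

*Proof.* *Step 1: transfer matrices.* Let a gap act on $(u_1,u_2)\in\mathbb C^2$ by $u_1\mapsto u_1+zd_iu_2$, and a site by $u_2\mapsto u_2-zw_iu_1$. Let $(m_{ij}(z))$ be the matrix obtained by applying these maps in the order of $x$. It has determinant one.

An eigenfunction $h$ of $T_\mu$ with eigenvalue $z^{-2}$ is piecewise linear with $h(0)=0$. Its slope drops by $z^2w_ih(t_i)$ at $t_i$ and vanishes after $t_k$. Taking $(u_1,u_2)=(zh,h')$ shows that the $k$ positive eigenvalues are simple and
$$P(z):=m_{22}(z)=\prod_j(1-\lambda_jz^2).$$

Put $\alpha=\frac12\big(m_{11}+m_{22}+i(m_{21}-m_{12})\big)$. Then $\alpha(0)=1$ and $\alpha'(0)=-i\Lambda$. On the real line $|\alpha|$ is even, and $4|\alpha|^2=2+\sum m_{ij}^2\ge P^2$.

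For $\operatorname{Im}z\ge0$, no step decreases $\operatorname{Im}(u_1\bar u_2)$. Starting from $(i,1)$, we end with $u_2-iu_1=2\alpha$. Since $|u_2-iu_1|^2\ge4\operatorname{Im}(u_1\bar u_2)$, we get $|\alpha|\ge1$ on the closed upper half-plane.

At $z=i$, the maps have nonnegative entries in the coordinates $(-iu_1,u_2)$. Compare the starting vectors $(1,1)$ and $(0,1)$ after the first gap, and note that $-iu_1\le u_2/w_k$ after the last site. This gives
$$2\alpha(i)\le(1+1/d_1)(1+1/w_k)P(i).$$
Poisson's formula and $\log|\alpha/P|\ge-\log2$ now imply
$$\int_0^\infty\big|\log|\alpha(y)/P(y)|\big|\frac{dy}{1+y^2}\le C.\tag{A.7}$$

*Step 2: sum rules.* Write $\mathcal M[F]=\frac2\pi\int_0^\infty F(y)y^{-2}dy$. For complex $q$, we have $\mathcal M[\log|1-q^2y^2|]=2|\operatorname{Im}q|$. Factoring $P$ and $\alpha$ gives $\mathcal M[\log|P|]=0$ and $\mathcal M[\log|\alpha|]=\Lambda$.

Let $\rho$ be bounded and compactly supported, with $\rho(y)=1+O(y^2)$. Put $U_\rho(\lambda)=-\mathcal M[\rho\log|1-\lambda y^2|]$. By (A.7),
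$$\sum_jU_\rho(\lambda_j)=\mathcal M[(1-\rho)\log|P|]=\Lambda-\mathcal M[\rho\log|\alpha|]+O(1).\tag{A.8}$$
We use the two weights
$$\rho_0(y)=(1-y^2/2)_+^{1/2},\qquad \rho_1(y)=\rho_0(y)\frac{1+6y^2-y^4}{(1+y^2)^3}\ge\frac{\rho_0(y)}{27}.$$
With $\zeta=\sqrt{1-2\lambda}$, define
$$F_0(\lambda)=\sqrt2\Big(1-\zeta+\log\frac{1+\zeta}2\Big),\qquad F_1(\lambda)=\frac{\lambda^2+3^{-3/2}\lambda\zeta^3}{c_*(1+\lambda)^2}.$$
Both are analytic off $[1/2,\infty)$, since the numerator of $F_1$ has a double zero at $-1$. They vanish at zero and are $O(|\lambda|^{1/2})$ at infinity. Differentiation gives
$$-\partial_y\operatorname{Im}F_m(y^{-2}+i0)=2\rho_m(y)y^{-2},\qquad 0<y<\sqrt2 .$$
Cauchy's formula for $F_m(\lambda)/\lambda$, followed by integration by parts, shows that $U_{\rho_m}=\operatorname{Re}F_m$ on $(0,\infty)$.

Put $\zeta_j=(1-2\lambda_j)_+^{1/2}$, and note that $\prod_j\lambda_j=\prod_mx_m$. The two instances of (A.8) become
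$$c_*\Lambda-\Phi=c_*\mathcal M[\rho_1\log|\alpha|]+\sum_j\frac{3^{-3/2}\lambda_j\zeta_j^3}{(1+\lambda_j)^2}+O(1)$$
and
$$\frac1{\sqrt2}\sum_m\Big(\frac{x_m}{\sqrt2}-1-\log\frac{x_m}{\sqrt2}\Big)=\mathcal M[\rho_0\log|\alpha|]+\sqrt2\sum_j(\operatorname{artanh}\zeta_j-\zeta_j)+O(1).$$
The first identity proves the first claim, since $\log|\alpha|\ge0$.

If all $x_m\ge\delta$, then $\lambda_j\ge\delta^2/4$. Each nonnegative term on the right of the second identity is then at most a constant times its counterpart in the first. This proves the second claim. $\square$

To obtain translation invariance, we pass to a circle of length $\ell$. For $p=(a,\theta)$ with $1<a<3$ and $\theta>0$, let
$$G_{ij}=\frac\theta\ell\sum_{\omega\in(2\pi/\ell)\mathbb Z\setminus\{0\}}|\omega|^{-a}e^{i\omega(t_i-t_j)},\qquad W=\operatorname{diag}(w_i),$$
and
$$\Phi_p=\lim_{\varrho\to\infty}\operatorname{tr}\phi\big(W^{1/2}(G+\varrho\mathbf 1\mathbf 1^t)W^{1/2}\big).$$
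Put $p_H=(2H+1,\gamma_H)$ and $p_*=(2,1)$.

For $0<\delta<1$, let $\mathcal D(\delta)$ consist of the designs on circles of length $\ell\ge1/\delta$ such that:

- the sites are at least $\delta$ apart;
- the weights lie in $[0,1/\delta]$;
- every arc of length $1/\delta$ contains a site of weight at least $\delta$.

**Lemma A.5.** *Fix $H\in(0,1)$. Cut a design in $\mathcal D(\delta)$ at a site, to obtain a design on $(0,\ell]$ with fBM criterion $\Phi$. Then $\Phi=\Phi_{p_H}+o(\ell)$ uniformly. If all gaps and weights equal $\Delta$, then $\Phi_{p_H}=\ell J_H(\Delta)+o(\ell)$, locally uniformly in $\Delta$.*

*Proof.* For $|u|<1$,
$$2\sum_{j\ge1}(2\pi j)^{-a}\cos(2\pi ju)=-\frac{|u|^{2H}}{2\gamma_H}+r(u),$$
where $r$ is a power series converging on $(-1,1)$. This is the polylogarithm expansion [12, (25.12.12)], and a Bernoulli polynomial identity for $a=2$.

Delete the $O(\epsilon\ell+1)$ sites in $((1-\epsilon)\ell,\ell]$, and truncate $r$ at degree $C_\epsilon\log\ell$. On the remaining sites, the two weighted covariance matrices differ by a matrix of rank $O_\epsilon(\log\ell)$ plus one of trace norm $o(1)$. The function $\phi$, extended by zero to negative arguments, is bounded, monotone and Lipschitz. Interlacing and Lidskii's inequality therefore bound the difference of the criteria by $C\epsilon\ell+O_\epsilon(\log\ell)$. Let $\epsilon\to0$.

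For a lattice, $G$ is circulant. Its eigenvalues turn $\Phi_{p_H}/\ell$ into a Riemann sum for $J_H(\Delta)$. $\square$

**Lemma A.6.** *Let $\Psi=\Phi_p-\Phi_{p_*}$. There is $\epsilon(p)$, depending on $\delta$ and tending to zero as $p\to p_*$, such that on $\mathcal D(\delta)$,*
$$|\Psi|\le\epsilon(p)\ell,\qquad |\partial_{w_i}\Psi|\le\epsilon(p),\qquad |\partial_{w_i}\Phi_{p_*}|\le C .$$
*If sites and weights move with constant velocities $u_i$ and $v_i$, then, with cyclic indices,*
$$|\ddot\Psi|\le\epsilon(p)\sum_i\big[(u_i-u_{i-1})^2+v_i^2\big].\tag{A.9}$$

*Proof.* *Step 1: separating short and long ranges.* We split $G$ as in Ewald summation. Take $\varphi$ whose Fourier transform is smooth, even, $[0,1]$-valued, supported in $[-2,2]$, and equal to one on $[-1,1]$. Take an even function $e$, smooth and positive off zero, with $e(\omega)=|\omega|$ on $[-2,2]$ and constant for $|\omega|\ge3$. Define three operators:

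- $\Pi:\mathbb R^k\to L^2$ maps the $i$th unit vector to the periodization of $\varphi(\cdot-t_i)$;
- $E$ is the Fourier multiplier $\theta^{-1}e(\omega)^a$ on the circle;
- $S$ is defined like $G$, with $|\omega|^{-a}$ replaced by $|\omega|^{-a}(1-\widehat\varphi(\omega)^2)$.

Then $S\ge0$. Replacing $E(0)$ by $1/(\varrho\ell)$ gives $G+\varrho\mathbf 1\mathbf 1^t=S+\Pi^*E^{-1}\Pi$. Woodbury's identity and $\varrho\to\infty$ yield
$$\Phi_p=\operatorname{tr}\big[(1-Q+QW\Pi^*A^{-1}\Pi Q)^2\big],\qquad Q=(1+WS)^{-1},\quad A=E+\Pi QW\Pi^* .\tag{A.10}$$

*Step 2: uniform invertibility.* The kernel of $S$ is the periodization of a bounded function that is smooth off zero. Integration by parts bounds this function and its first two derivatives by $C|t|^{-4}$ for $|t|\ge\delta$. They are continuous in $p$ in this weighted supremum norm, as is the value at zero. By separation and Schur's test, $S$ and $\Pi$ are bounded.

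Since $QW=W^{1/2}(1+W^{1/2}SW^{1/2})^{-1}W^{1/2}$, we have $cW\le QW\le W$. In particular, $Q=1-QWS$ is bounded.

Split $h=h_1+h_2$ at a small fixed frequency, with $h_1$ the low part. Then $\varphi*h_1=h_1$ and $\|h_2\|_{L^2}^2\le C\langle h,Eh\rangle$. The arc condition gives
$$\|h_1\|_{L^2}^2\le C\sum_iw_ih_1(t_i)^2+C\|h_1'\|_{L^2}^2 .$$
The last term is absorbed if the cutoff frequency is small. Also
$$\sum_iw_ih_1(t_i)^2\le2\sum_iw_i(\varphi*h)(t_i)^2+C\|h_2\|_{L^2}^2 .$$
Hence $A\ge c$, uniformly on $\mathcal D(\delta)$ and for $p$ near $p_*$.

*Step 3: off-diagonal decay.* Let a function $\psi$ on the circle act by multiplication on $L^2$, and by $\operatorname{diag}(\psi(t_i))$ on $\mathbb R^k$. For operators between these spaces, put
$$\|F\|_\star=\|F\|_{\rm op}+\sup_{\operatorname{Lip}\psi\le1}\|\psi F-F\psi\|_{\rm op}.$$
This norm is submultiplicative and invariant under adjoints. Moreover, $\|F^{-1}\|_\star\le\|F^{-1}\|_{\rm op}+\|F^{-1}\|_{\rm op}^2\|F\|_\star$.

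Write $d_{ij}$ for the distance between $t_i$ and $t_j$ on the circle. For a $k\times k$ matrix $F$, the choice $\psi=\operatorname{dist}(\cdot,t_i)$ gives
$$\sum_j(1+d_{ij}^2)(F_{ij}^2+F_{ji}^2)\le2\|F\|_\star^2 .\tag{A.11}$$

Let $S',S''$ be formed from the derivatives of the kernel of $S$, with zero diagonal. Let $\Pi',\Pi''$ be formed by differentiating the columns of $\Pi$ with respect to their sites. By Schur's test, $W,S,S',S'',\Pi,\Pi',\Pi''$ are bounded in $\|\cdot\|_\star$ and continuous at $p_*$, uniformly on $\mathcal D(\delta)$.

The same holds for $E$. Its symbol is a constant plus a compactly supported function that depends continuously on $p$ in $H^2(\mathbb R)$, for $a>3/2$. The corresponding kernel is therefore continuous in $L^1((1+|t|)dt)$. Step 2 and the resolvent identity extend both properties to $Q$ and $A^{-1}$.

*Step 4: derivatives.* Put $U=\operatorname{diag}(u_i)$ and $V=\operatorname{diag}(v_i)$. Then
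$$\dot W=V,\qquad \dot S=US'-S'U,\qquad \dot\Pi=\Pi'U,$$
and similarly for $S'$ and $\Pi'$.

Differentiate (A.10). The first derivative is a fixed finite sum of terms $\pm\operatorname{tr}(D_1F_1)$, and the second of terms $\pm\operatorname{tr}(D_1F_1D_2F_2)$. Here $D_1,D_2\in\{U,V\}$, and $F_1,F_2$ are $k\times k$ products of bounded length, possibly empty, of the operators in Step 3 and their adjoints. The first three assertions follow by bounding diagonal entries.

Each Hessian entry of $\Phi_p$ is a sum of products $\pm(F_1)_{ij}(F_2)_{ji}$. By (A.11) and Cauchy–Schwarz, each block $\mathsf H$ of the Hessian of $\Psi$ satisfies
$$\sup_i\sum_j(1+d_{ij}^2)|\mathsf H_{ij}|\le\epsilon(p).$$
Rotation invariance gives $\sum_j\partial_{t_j}\Psi=0$ identically. Therefore
$$\ddot\Psi=-\tfrac12\sum_{i,j}\mathsf H^{tt}_{ij}(u_i-u_j)^2+2\sum_{i,j}\mathsf H^{wt}_{ij}v_i(u_j-u_i)+\sum_{i,j}\mathsf H^{ww}_{ij}v_iv_j .$$
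Let $y^*$ be the Hardy–Littlewood maximal function of $y_i=u_i-u_{i-1}$ on the cycle. Then $|u_i-u_j|\le Cd_{ij}y_i^*$ and $\|y^*\|_2\le C\|y\|_2$. This proves (A.9). $\square$

Optimal designs might contain sites of very small weight. The next lemma accounts for them.

**Lemma A.7.** *Let $\nu\in\mathcal D(\delta)$ have positive weights and mass $|\nu|$. Fix $w_0\in[\delta^3/16,\delta^3/4]$. Call a site light if its weight is below $w_0$, and heavy otherwise. Let $m$ be the total light weight, and let $x$ list the gaps and weights of the heavy part $\nu'$. Then, uniformly,*
$$D(\nu):=c_*\frac{\ell+|\nu|}2-\Phi_{p_*}(\nu)\ge c\big(m+|x-\sqrt2|^2\big)-o(\ell).$$

*Proof.* Cut the circle at a heavy site and consider Brownian motion on $[0,\ell]$. Suppose there are $q$ light sites. The piecewise linear functions with knots at the sites that vanish at zero and at all heavy sites form a $q$-dimensional space.

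Consecutive heavy sites are at most $1/\delta$ apart and enclose at most $\delta^{-2}$ light sites. On this space, therefore,
$$\int h^2d\nu\le w_0\delta^{-3}\|h\|^2\le\|h\|^2/4 .$$
So at least $q$ positive eigenvalues are at most $1/4$. The weighted covariance matrix is at least $\delta W/4$, and hence its $q$ smallest eigenvalues sum to at least $\delta m/4$. Lemmas A.4 and A.5 give $D(\nu)\ge cm-o(\ell)$.

The same lemmas give $D(\nu')\ge c|x-\sqrt2|^2-o(\ell)$. Finally, $D(\nu')\le D(\nu)+Cm$ by Lemma A.6. Combine the three bounds. $\square$

*Proof of Theorem 3(ii).* Let $H\in[2/5,3/5]$ and let $\mu$ be a stretched optimal design. Wrap it on the circle of length $\ell=t_k=L+O(1)$. By Section A.4, there is $\delta$, independent of $H$, such that $\mu\in\mathcal D(\delta)$ for large $L$. Choose $\delta$ so that this remains true after distances and weights are multiplied by factors in $[1/2,2]$.

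Use the threshold $w_0=\delta^3/8$. Let $k'$ be the number of heavy sites, and put $\Delta=\ell/k'$. Below, $\epsilon_H$ denotes quantities that do not depend on $L$ and tend to zero as $H\to1/2$. The $o(L)$ terms are taken for fixed $H$.

*Step 1: the mean gap is close to $\sqrt2$.* Optimality and Lemma A.5 give $\Phi_{p_H}(\mu)\ge LJ_H(\sqrt2)-o(L)$. Since $J_H(\sqrt2)\to c_*$ as $H\to1/2$, Lemma A.6 yields $D(\mu)\le\epsilon_HL+o(L)$. Lemma A.7 then gives
$$|\Delta-\sqrt2|\le\epsilon_H+o(1).$$

*Step 2: comparison with the lattice of $k'$ sites.* Rescale distances and weights so that both the length and the mass equal $\sqrt2k'$. Call the result $\nu$, and keep the same division into light and heavy sites. By homogeneity of $G$,
$$\Phi_{p_H}(\mu)=\Phi_p(\nu),\qquad p=\Big(a,\ \gamma_H\Big(\frac{\Delta}{\sqrt2}\Big)^{a-1}\frac{L}{\sqrt2k'}\Big).$$
By Step 1, $|p-p_*|\le\epsilon_H+o(1)$.

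Let $m,x,\nu'$ refer to $\nu$ as in Lemma A.7. Let $\nu_*$ be the lattice of $k'$ sites with all gaps and weights $\sqrt2$. First decrease the light weights to zero. This changes $\Psi$ by at most $\epsilon(p)m$.

Next join $\nu_*$ to $\nu'$ by interpolating gaps and weights linearly. The path stays in a fixed class $\mathcal D(\delta')$. At $\nu_*$, the position derivatives of $\Psi$ are equal by symmetry and sum to zero, so they vanish. The weight derivatives are also equal, and the total change of weight is $-m$. Taylor's formula and (A.9) give
$$|\Psi(\nu)-\Psi(\nu_*)|\le C\epsilon(p)\big(m+|x-\sqrt2|^2\big).$$

By Lemma A.5, $\Phi_{p_*}(\nu_*)-\Phi_{p_*}(\nu)=D(\nu)+o(L)$. If $|H-1/2|$ is small enough, Lemma A.7 therefore yields
$$\Phi_p(\nu_*)-\Phi_p(\nu)\ge c\big(m+|x-\sqrt2|^2\big)-o(L).\tag{A.12}$$

*Step 3: conclusion.* By Lemma A.5, the left side of (A.12) equals $LJ_H(\Delta)-\Phi^*+o(L)$. This is at most $o(L)$ by part (i). Consequently,
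$$m+|x-\sqrt2|^2=o(L),\qquad J_H(\Delta)\to\sup J_H,\qquad \Phi^*/L\to\sup J_H .$$

Substitute $u=\Delta\omega$ in the definition of $J_H$. Since $\lambda\phi'(\lambda)$ and $\lambda^2\phi''(\lambda)$ are bounded, dominated convergence shows that $J_H''$ is jointly continuous in $(H,\Delta)$. As $J_{1/2}''(\sqrt2)<0$, the function $J_H$ is strictly concave on a fixed compact neighbourhood of $\sqrt2$ for $H$ near $1/2$.

By Step 1, $\Delta$ eventually lies in this neighbourhood. It therefore converges to the unique maximizer $\Delta_H$ there, which is also a global maximizer. Returning to the original units gives both assertions. $\square$
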